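# Sharing auxiliary variables in the quadratization of binary polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a polynomial in $n$ binary variables with $m$ monomials of degree at most $d$, where $4\le d\le n$. Crama, Elloumi, Lambert and Rodríguez-Heck proved that every quadratization scheme yields a quadratization of $f$ with one auxiliary variable for each intermediate submonomial. We give bounds that count only the $h$ submonomials on the top level of the scheme. The function $f$ has a quadratization with $O(h\log\log d+n^2)$ auxiliary variables and, for every $0<\varepsilon\le1$, one with at most $(1+\varepsilon)h+n^{O(\log(\varepsilon^{-1}\log d))}$. The coefficient of $h$ in the second bound cannot be taken below 1. Both bounds also hold with $h=m$. A third construction uses at most $\varepsilon m+n^{O(\log d\cdot\log(\varepsilon^{-1}\log d))}$ auxiliary variables. When $d$ is large and the additive terms do not dominate, these results improve the termwise bound $m(\lceil\log d\rceil-1)$. On explicit families of polynomials they also beat every quadratization scheme by an unbounded factor.

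**Keywords:** nonlinear binary optimization; quadratization; pairwise covers; auxiliary variables.

## 1 Introduction

We study quadratic reformulations of the problem

$$(\mathrm P)\qquad \min_{x\in\{0,1\}^n} f(x)\triangleq\sum_{M\in\mathcal M}a_Mx^M,\qquad\text{where } x^M\triangleq\prod_{i\in M}x_i .$$

Here $\mathcal M$ is a nonempty family of $m$ subsets of $[n]$, called monomials, and the coefficients are rational. Terms of degree at most two need no reformulation, so we assume $3\le|M|\le d$ for all $M\in\mathcal M$. Throughout the paper $4\le d\le n$, logarithms are in base 2, and implied constants are absolute.

A *quadratization* of $f$ is a quadratic polynomial in $x$ and in binary *auxiliary variables* $y$ whose minimum over $y$ equals $f(x)$ for every $x$. The classical way to obtain one, due to Rosenberg [17], is to replace products of two variables by new variables until the degree is two. Crama, Elloumi, Lambert and Rodríguez-Heck [7] describe such substitutions by a *quadratization scheme*, which splits each monomial recursively into submonomials. Their Theorems 4 and 5 state that every scheme gives a quadratization with $|\mathcal E|$ auxiliary variables, where $\mathcal E$ is the set of intermediate submonomials.

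Only the two top factors of each monomial are needed to express the objective function. The other members of $\mathcal E$ serve to force those factors to take the right values, and there may be of order $d$ of them per monomial. We show that this work can be shared between monomials, even when they have almost no common factors.

**Our contribution.** Let $h\le|\mathcal E|$ be the number of top factors of degree at least two. For every $0<\varepsilon\le1$, we construct quadratizations with at most the following numbers of auxiliary variables:

1. $O(h\log\log d+n^2)$ (Theorem 5);
2. $(1+\varepsilon)h+n^{O(\log(\varepsilon^{-1}\log d))}$ (Theorem 7);
3. $\varepsilon m+n^{O(\log d\cdot\log(\varepsilon^{-1}\log d))}$ (Theorem 8).

The first two results keep the unpenalized objective function of [7] and change only the penalty. They require no scheme below the top level, and they remain valid with $h=m$.

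To our knowledge, the best earlier general bound in terms of $m$ and $d$ is $m(\lceil\log d\rceil-1)$, which follows from Boros, Crama and Rodríguez-Heck [5]. It is exact for a single positive monomial. Our first bound lowers the cost per monomial from logarithmic to doubly logarithmic in $d$ whenever $m\ge n^2$. For larger $m$, the third bound uses fewer auxiliary variables than there are monomials. We also show that $h-n-1$ auxiliary variables can be necessary, so that the leading term of the second bound is optimal.

These gains are asymptotic. They require large $d$ and enough monomials to absorb the additive terms. The constants and penalty coefficients are large, and we make no claim about continuous relaxations or solver performance.

**Outline of the paper.** Section 2 recalls definitions and earlier work. Section 3 develops the common tools. Section 4 proves the first bound, and Section 5 proves the other two. Section 6 contains lower bounds and comparisons, and Section 7 lists open questions.

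## 2 Literature review and basic concepts

### 2.1 Schemes and covers

A *quadratization scheme* [7] assigns to each monomial $M$ a directed acyclic graph whose vertices are subsets of $M$. Its root is $M$ and its leaves are the singletons. Every vertex other than a leaf is the union of its two children, which are proper subsets of it. The set $\mathcal E$ collects, over all these graphs, the vertices that are neither root nor leaf.

**Definition 1 (Cover).** A *cover* of $\mathcal M$ assigns to every $M\in\mathcal M$ two nonempty sets $l(M),r(M)$ with $l(M)\cup r(M)=M$. We write $\mathcal H$ for the family of those sets $l(M),r(M)$ that have at least two elements, and we put $h=|\mathcal H|$.

When $l(M)$ and $r(M)$ are proper subsets of $M$, this is a *pairwise cover* in the sense of Anthony et al. [2]. The children of the roots of any scheme form such a cover, with $\mathcal H\subseteq\mathcal E$. We also allow the *trivial cover* $l(M)=r(M)=M$, for which $h=m$.

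Given a cover, introduce a binary variable $z_E$ for each $E\in\mathcal H$, write $z_{\{i\}}=x_i$, and set

$$g(z)\triangleq\sum_{M\in\mathcal M}a_Mz_{l(M)}z_{r(M)}. \tag{1}$$

The quadratizations of [7] are obtained by adding penalties to $g$. We also use the affine functions

$$c_E(x)\triangleq\sum_{i\in E}(1-x_i).$$

Thus $x^E=1$ if and only if $c_E=0$.

### 2.2 Bounds on the number of auxiliary variables

A *termwise* quadratization treats each monomial with its own auxiliary variables. One variable suffices for a negative monomial [11]. For a positive monomial of degree $d$, Ishikawa [13] used $\lfloor(d-1)/2\rfloor$ variables, and Boros, Crama and Rodríguez-Heck [5] proved that the minimum is exactly $\lceil\log d\rceil-1$.

Other methods exploit overlaps between monomials. They extract common factors [10], choose substitutions by solving a set covering problem [3, 14], or treat together the terms supported on four variables [8]. Anthony et al. [2] showed that the worst case over all functions is $\Theta(2^{n/2})$. They also gave bounds for fixed degree, which do not take sparsity into account.

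### 2.3 Origin of the techniques

Several ingredients come from other fields. Proposition 2 uses the lines through a point in the way that batch codes and codes for private information retrieval use disjoint recovery sets [9, 12]. Proposition 3 is a standard random concentrator argument in the manner of Pinsker [15].

Section 5 uses Razborov's random parities [16] and the real probabilistic polynomial for OR of Beigel, Reingold and Spielman [4] and Tarui [18]. Applying such polynomials to blocks of sets, and counting modulo a power of two, are ideas from algorithms for the orthogonal vectors problem [1, 6]. Our task is to turn these probabilistic tests into quadratic penalties that are exact for every $x$.

## 3 Building quadratic penalties

### 3.1 Admissible systems

**Definition 2.** Consider a list of equations $Q_1=0,\dots,Q_t=0$ in binary variables $(x,y)$, where the $Q_j$ are quadratic polynomials with integer coefficients. This system is *admissible* if each $Q_j$ is nonnegative at every binary solution of the preceding equations. It is *complete* if every $x\in\{0,1\}^n$ extends to a solution.

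Let $\|Q\|$ denote the sum of the absolute values of the coefficients of $Q$.

**Proposition 1.** *For every admissible system there is a quadratic polynomial $P$ that is zero at its solutions and at least 1 at all other binary points. If the system is also complete, and a quadratic polynomial $G$ equals $f(x)$ at every solution, then $G+\lambda P$ is a quadratization of $f$ for $\lambda=\|G\|+\|f\|$. When $G=g$, the value $\lambda=\sum_M|a_M|$ suffices.*

*Proof.* Put $P_0=0$ and $P_j=(1+\|Q_j\|)P_{j-1}+Q_j$. At a solution of the first $j-1$ equations, $P_j=Q_j$ is a nonnegative integer. At any other binary point, $P_{j-1}\ge1$ by induction, so $P_j\ge1$. Take $P=P_t$.

The function $G+\lambda P$ equals $f(x)$ at solutions, and every $x$ extends to one. At other points it is at least $G+\lambda\ge f(x)$. For the last claim, note that $|g(z)-f(x)|\le\sum_M|a_M|$ at every binary point. □

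The following operations preserve admissibility, and we use them freely.

- We may impose a linear equation with integer coefficients, by appending its square.
- We may introduce the product $y=uv$ of two variables or complemented variables, by appending Rosenberg's equation $3y-2uy-2vy+uv=0$.
- We may introduce an integer ranging over $[a,a+L]$ as an affine form in $\lceil\log(L+1)\rceil$ new variables. The weights are $1,2,4,\dots$, with the last one reduced so that they sum to $L$.

The systems below start with the $\binom n2$ *pair variables* $x_{ij}=x_ix_j$. The square of an affine function of $x$ can then be written as an affine form.

### 3.2 Selecting one affine function among many

Binary variables $\sigma_1,\dots,\sigma_K$ are called *selectors* if they are subject to $\sum_{j<j'}\sigma_j\sigma_{j'}=0$. Suppose that we need the products $\sigma_jC_j(x)$, where each $C_j$ is affine and takes values with $b$ binary digits. Writing all of them in binary takes $Kb$ variables. The next result saves a factor of order $\log K$ when $b$ is large.

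**Proposition 2 (Selection).** *Let $q\ge2$ be a power of two. Suppose that an admissible system contains the pair variables and selectors $\sigma_1,\dots,\sigma_K$, where $K\le q^2$. Let $C_1,\dots,C_K$ be affine functions of $x$ with integer coefficients and with values in $[0,2^b)$ on $\{0,1\}^n$.*

*Then the system has an admissible extension with at most $2q^2\lceil b/\log q\rceil$ new variables, and there are affine forms $V_j$ with integer coefficients, such that:*

1. *every old solution extends to a new one;*
2. *every new solution satisfies $V_j=\sigma_jC_j(x)$ for all $j$.*

*Proof.* Identify the indices $j$ with points of the plane $\mathbb F_q^2$, and put $\sigma_j=0$ at unused points. There are $q^2$ nonvertical lines, and $q$ of them pass through each point. Introduce a variable $\xi_L$ for each such line and a variable $\mu_j$ for each point. Write $N_j=\sum_{L\ni j}\xi_L$. Append the following four families of equations, in this order:

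$$\xi_L\Big(1-\sum_{j\in L}\sigma_j\Big)=0,\qquad \mu_j\sigma_j=0,\qquad \mu_j(1-N_j)=0,\qquad N_j(1-\sigma_j-\mu_j)=0. \tag{2}$$

The first two families have nonnegative left-hand sides. The first says that a line with $\xi_L=1$ passes through the selected point. Two points lie on at most one line, so $N_j\le1$ whenever $\sigma_j=0$. Together with $\mu_j\sigma_j=0$, this makes the last two families admissible.

Put $v_j=N_j-\mu_j$. If $\sigma_j=0$, the last two equations give $\mu_j=N_j$, so $v_j=0$. If $\sigma_j=1$, then $v_j$ can take any value in $\{0,\dots,q-1\}$: choose that many lines through $j$, and set $\mu_j=0$ and $\mu_{j'}=N_{j'}$ for $j'\ne j$. If nothing is selected, all the new variables may be zero.

Make $\lceil b/\log q\rceil$ copies of this construction, indexed by $e=0,1,\dots$, and define $V_j=\sum_eq^ev_j^{(e)}$. Then $V_j=0$ if $\sigma_j=0$, while for the selected index $V_j$ can be any integer in $[0,2^b)$.

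Finally, let $\widehat C_j$ be an affine form in $x$ and the pair variables that equals $C_j^2$. Append the quadratic equations

$$\sigma_j\widehat C_j-2C_jV_j+V_j^2=0. \tag{3}$$

At a solution of the earlier equations, the left-hand side is zero if $\sigma_j=0$ and equals $(C_j-V_j)^2$ if $\sigma_j=1$. Admissibility and both claims follow. □

### 3.3 Assigning items to classes

**Proposition 3.** *Let $K\ge64$ divide $J$. Choose three independent, uniformly random partitions of $[J]$ into classes of size $K$, and regard their $3J/K$ classes as distinct. With probability at least $1-46/K$, the elements of every set of size at most $J/K^3$ can be assigned to distinct classes that contain them.*

*Proof.* Number the classes. If the conclusion fails, Hall's theorem gives a set $A$ of some size $a\le J/K^3$ and a set of $a$ class numbers that includes all classes meeting $A$. For a fixed choice of these two sets, this event has probability at most $(aK/J)^{3a}$. The failure probability is therefore at most

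$$\sum_{1\le a\le J/K^3}\Big(\frac{eJ}{a}\Big)^a\Big(\frac{3eJ}{Ka}\Big)^a\Big(\frac{aK}{J}\Big)^{3a}
=\sum_{1\le a\le J/K^3}\Big(\frac{3e^2K^2a}{J}\Big)^a
\le\sum_{a\ge1}\Big(\frac{23}{K}\Big)^a\le\frac{46}{K}.\qquad\square$$

## 4 A quadratization with doubly logarithmic overhead

Fix a cover. After introducing the pair variables, impose the admissible equations

$$z_Ec_E(x)=0\qquad(E\in\mathcal H). \tag{4}$$

They say that $z_E\le x^E$. Put $\ell_E=c_E+z_E$. Under (4), we have $0\le\ell_E\le d$, and $z_E=x^E$ holds if and only if $\ell_E\ne0$.

A slack variable expressing $\ell_E\ge1$ takes about $\log d$ binary digits. Instead, we certify that $\ell_E$ is nonzero modulo a small prime. The Chinese remainder theorem lets several such tests share one quotient. The few tests that fail are repeated with larger primes, and Proposition 2 keeps these repetitions cheap.

### 4.1 Testing a block of submonomials

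A *block* is a sequence $B=(E_1,\dots,E_s)$ of sets. In this section $s=\lceil\log d\rceil$ and the entries belong to $\mathcal H$.

A *station of order $q$*, where $q\ge2$ is a power of two, has a list of at most $q^2$ blocks, a selector $\sigma_B$ for each of them, and distinct primes $p_1,\dots,p_s$. Each station has its own selectors. It *accepts* $B$ if $p_i$ does not divide $\ell_{E_i}$ for any $i$. It is *idle* if all its selectors are zero.

**Proposition 4.** *Suppose that the primes of a station of order $q$ are at most $2^\beta$. The condition that the station is idle or selects a block that it accepts can be imposed admissibly with $O\big(q^2s(1+\beta/\log q)\big)$ new variables, including the selectors.*

*Proof.* Put $\Pi=\prod_ip_i$ and $\alpha_i=\Pi/p_i$. For each block $B=(E_1,\dots,E_s)$ on the list, let $C_B=\sum_i\alpha_ic_{E_i}$. This function lies in $[0,sd\Pi]$, so it has $O(s\beta)$ binary digits. Proposition 2 provides forms $V_B=\sigma_BC_B$.

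Introduce also the products $z'_{B,i}=\sigma_Bz_{E_i}$, integers $\rho_i\in[1,p_i-1]$, and an integer $\theta\in[0,sd]$. Impose the linear equation

$$\sum_B\Big(V_B+\sum_i\alpha_iz'_{B,i}\Big)+\Big(1-\sum_B\sigma_B\Big)\sum_i\alpha_i=\sum_i\alpha_i\rho_i+\Pi\theta. \tag{5}$$

An idle station satisfies (5) with $\rho_i=1$ and $\theta=0$.

If $B$ is selected, the left-hand side is $\sum_i\alpha_i\ell_{E_i}$. Reducing (5) modulo $p_i$ gives $\ell_{E_i}\equiv\rho_i\not\equiv0$, so $B$ is accepted. Conversely, if $B$ is accepted, take $\rho_i=\ell_{E_i}\bmod p_i$ and $\theta=\sum_i\lfloor\ell_{E_i}/p_i\rfloor$.

The selectors and products take at most $(s+1)q^2$ variables. Proposition 2 takes $O(q^2(1+s\beta/\log q))$, and the integers take $O(s\beta)$. □

### 4.2 Combining the tests

**Theorem 5.** *For every cover of $\mathcal M$, and in particular for the top level of every quadratization scheme, $f$ has a quadratization*

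$$g(z)+\Big(\sum_{M\in\mathcal M}|a_M|\Big)P$$

*with $O(h\log\log d+n^2)$ auxiliary variables. The penalty $P$ is nonnegative at binary points and does not depend on the coefficients of $f$. A randomized polynomial-time algorithm produces such a quadratization with probability at least $9/10$.*

*Proof.* By Proposition 1, it suffices to give a complete admissible system that forces $z_E=x^E$ for all $E\in\mathcal H$. If $d$ is bounded by an absolute constant, repeated products do this with at most $(d-1)h=O(h)$ variables. We may therefore assume that $d$ is large.

*Parameters.* Let $q_1$ be the least power of two with $q_1\ge s$, and put $q_{t+1}=q_t^2$. Let $T$ be the least index with $q_T\ge d^{1/24}$. For large $d$ we have $T\ge2$, and hence $q_T^6<\sqrt d$. Moreover, $T=O(\log\log d)$.

Let $J$ be the least multiple of $q_T^6$ with $J\ge\max\{h/s,\ nq_T^6\}$. Then

$$sJ\le h+s(n+1)\sqrt d. \tag{6}$$

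Place the members of $\mathcal H$ in $J$ numbered blocks, repeating members to fill all positions.

*Stations.* The stations are grouped into rounds $0,\dots,T$. In round 0, each block has its own station of order 2. In round $t\ge1$, apply Proposition 3 with $K=q_t^2$, and make each of the $3J/q_t^2$ classes the list of a station of order $q_t$.

For $t<T$, put $R_t=12s^2q_{t+1}^6$ and divide the first $sR_t$ primes into $s$ groups of size $R_t$. Each station of round $t$ draws $p_i$ uniformly from group $i$, and all draws are independent. In round $T$, every station uses the first $s$ primes larger than $d$.

Impose (4) and the condition of Proposition 4 at every station. Finally, for each block, require that its selectors, summed over all stations, add up to 1.

In any solution, every block is accepted by some station. Thus every $\ell_E$ is nonzero, and $z_E=x^E$.

*Number of variables.* The $j$-th prime is $O(j^2)$. We may therefore take $\beta=O(\log q_{t+1})$ in round $t<T$, and $\beta=O(\log d)=O(\log q_T)$ in round $T$.

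In round 0 this gives $\beta=O(\log\log d)$ and a total of $O(sJ\log\log d)$ variables. In each round $t\ge1$ we have $\beta=O(\log q_t)$. A station then takes $O(q_t^2s)$ variables, and the whole round takes $O(sJ)$. By (6) and $d\le n$, the total is

$$h+\binom n2+O(sJ\log\log d)=O(h\log\log d+n^2).$$

*Completeness.* The conclusion of Proposition 3 holds in all rounds, except with probability at most $\sum_t46/q_t^2\le92/s^2$. Fix partitions for which it holds. Fix also $x$, and set $z_E=x^E$, so that $1\le\ell_E\le d$ for all $E$.

Let $A_0$ be the set of all blocks. Suppose that $A_t$ has been defined, and that either $t=0$ or $|A_t|\le J/q_t^6$. Assign its blocks to distinct stations of round $t$ whose lists contain them, by a rule depending only on $A_t$ and the partitions. Let $A_{t+1}$ consist of the blocks that their assigned stations do not accept.

An integer in $[1,d]$ has at most $s$ distinct prime factors. Hence, for $t<T$ and conditionally on the earlier rounds, each block of $A_t$ is rejected with probability at most $s^2/R_t$. These events are independent because the stations are distinct. The number $a=J/q_{t+1}^6$ is an integer with $a\ge n$, and

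$$\Pr\big(|A_{t+1}|\ge a\big)\le\binom Ja\Big(\frac1{12q_{t+1}^6}\Big)^a\le\Big(\frac e{12}\Big)^a\le4^{-n}.$$

Take a union bound over $t$ and over all $2^n$ vectors $x$. Except with probability at most $T2^{-n}$, the process reaches round $T$ with $|A_T|\le J/q_T^6$ for every $x$. No block is rejected in round $T$, since its primes exceed $d$.

For a given $x$, let each block be selected by the station that accepted it in this process, and leave all other stations idle. By Proposition 4, this extends to a solution. The system is thus complete, except with probability at most $92/s^2+T2^{-n}$, which is less than $1/10$ for large $d$.

*Running time.* All primes are at most $d^{O(1)}$. There are polynomially many equations, each of polynomial encoding length. Step $j$ of the recursion in Proposition 1 adds $O(\log(2+\|Q_j\|))$ bits to the coefficients, so $P$ is computed in polynomial time. □

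**Remark 1.** With the trivial cover, Theorem 5 gives $O(m\log\log d+n^2)$ auxiliary variables for every $f$. A term independent of $m$ cannot be avoided altogether, since one positive monomial already requires $\lceil\log d\rceil-1$ variables [5].

## 5 Quadratizations based on shared polynomials

We now allow more shared variables in order to reduce the cost per monomial further. Most blocks will be handled by low-degree polynomials in the shared variables. The remaining blocks will be evaluated directly, at stations of a second kind.

### 5.1 Evaluating the exceptional blocks

**Proposition 6.** *Consider $J$ blocks, each consisting of $s$ sets of size at most $d$, where $s\ge1$ is arbitrary. Let $S\ge18$ be a multiple of 6. There is an admissible system on the pair variables and $O(J(1+s\log d/S))$ further variables that is organized into stations. Each station has a list of blocks, selectors $\sigma_B$, and output variables $\zeta_1,\dots,\zeta_s$, and the following hold.*

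1. *In every solution, a station that selects $B=(E_1,\dots,E_s)$ has $\zeta_i=x^{E_i}$ for all $i$.*
2. *For every $x$ and every set $A$ of at most $J2^{-S}$ blocks, there is a solution in which each block of $A$ is selected exactly once and no other block is selected.*

*Proof.* If $2^S>J$, then $A$ is empty and no station is needed. Otherwise put $q=2^{S/6}$ and $K=q^2$, so that $64\le K\le J$ and $K\ge S$. Add dummy blocks to obtain a multiple $J'\le2J$ of $K$. Take partitions that satisfy Proposition 3, and use their classes, with the dummies removed, as lists. As $K^3=2^S$, every permitted set $A$ can be assigned to distinct stations.

Let $w=\lfloor\log d\rfloor+1$. At each station, apply Proposition 2 to

$$C_B=\sum_{i=1}^s2^{w(i-1)}c_{E_i}<2^{sw},$$

and write $\sum_BV_B$ in binary with $sw$ new variables. If $B$ is selected, the $i$-th group of $w$ digits represents $c_{E_i}$. Let $\zeta_i$ be the product of the complements of these digits. Both properties follow.

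There are at most $6J/K$ stations. Each uses at most $K+2K\lceil6sw/S\rceil+2sw=O(K(1+sw/S))$ variables. □

In the rest of this section, $0<\varepsilon\le1$, $C$ is a sufficiently large absolute constant, and

$$k=\lceil C\log(\varepsilon^{-1}\log d)\rceil,\qquad s=2^k-1,\qquad S=6\lceil2^{k/2}\rceil. \tag{7}$$

Since $\varepsilon/\log d\le1/2$, we have

$$2^{-k/4}\log d\le2^{1-C/4}\,\varepsilon. \tag{8}$$

A *seed* is an array $u=(u_{\tau,i})$ of auxiliary variables, with rows indexed by $\tau$ and columns by $i\in[n]$, subject to the admissible equations $u_{\tau,i}x_i=0$. Write $u_\tau(E)=\sum_{i\in E}u_{\tau,i}$. If $x^E=1$, then $u_\tau(E)=0$ in every row.

Each of the two constructions below has $S$ seeds. An *option* for a block $B$ is either a seed or a station of Proposition 6 whose list contains $B$. Each option $o$ has a binary variable $\sigma_{B,o}$, which for a station is its selector. We impose

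$$\sum_o\sigma_{B,o}=1\qquad\text{for every block }B. \tag{9}$$

A seed may serve any number of blocks at the same time.

### 5.2 One variable per member of the cover

**Theorem 7.** *For every cover of $\mathcal M$ and every $0<\varepsilon\le1$, $f$ has a quadratization $g(z)+(\sum_M|a_M|)P$, with $P$ nonnegative at binary points, that uses at most*

$$(1+\varepsilon)h+n^{O(\log(\varepsilon^{-1}\log d))}$$

*auxiliary variables.*

*Proof.* We again construct a complete admissible system that forces $z_E=x^E$. If $k>n$, we simply introduce all products of the original variables, of which there are at most $2^n\le n^k$. Assume now that $k\le n$.

Place $\mathcal H$ in $J=\lceil h/s\rceil$ blocks, with repetitions if necessary. Sums over a block count repeated entries. Impose (4), the system of Proposition 6, and (9).

Each seed has $k+1$ rows. For each seed, introduce all products of at most $2k$ of its entries. Including the entries themselves, this takes at most $((k+1)n+1)^{2k}=n^{O(k)}$ variables per seed.

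*Counting modulo $2^k$.* Let $e_E(u)$ be 1 if $u_\tau(E)$ is even in every row, and 0 otherwise. Then $e_E(u)\ge x^E$, and

$$e_E(u)=\prod_{\tau=1}^{k+1}\frac{1+\prod_{i\in E}(1-2u_{\tau,i})}{2}
=\prod_{\tau=1}^{k+1}\Big(1-\sum_{\emptyset\ne I\subseteq E}(-2)^{|I|-1}\prod_{i\in I}u_{\tau,i}\Big).$$

In the expansion, a monomial of degree $j>2k$ has a coefficient divisible by $2^{j-k-1}$, and hence by $2^k$.

Reduce the coefficients of $\sum_{E\in B}e_E(u)$ modulo $2^k$ into $[0,2^k)$. The resulting polynomial has degree at most $2k$, so it is an affine form in the product variables. It has at most $s((k+1)d+1)^{2k}$ terms. We can therefore write its value in binary with $O(k\log(kd))$ new variables. Let $\nu_{B,u}$ be the number formed by the $k$ lowest digits. Since $s<2^k$,

$$\nu_{B,u}=\sum_{E\in B}e_E(u)\ge\sum_{E\in B}x^E .$$

For a station $o$, put $\nu_{B,o}=\sum_i\zeta_i$. For either kind of option, $\sigma_{B,o}=1$ implies

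$$\nu_{B,o}\ge\sum_{E\in B}x^E\ge\sum_{E\in B}z_E .$$

We may thus append the admissible equations

$$\sigma_{B,o}\Big(\nu_{B,o}-\sum_{E\in B}z_E\Big)=0. \tag{10}$$

By (9) and (10), every solution has $\sum_{E\in B}z_E=\sum_{E\in B}x^E$ for each block. As $z_E\le x^E$, it follows that $z_E=x^E$ for all $E$.

*Completeness.* Fix $x$ and set $z_E=x^E$. In each seed, choose the entries in the columns with $x_i=0$ independently and uniformly, and set the others to zero. If $x^E=0$, then $e_E(u)=1$ with probability $2^{-k-1}$. Consequently, $\nu_{B,u}\ne\sum_{E\in B}z_E$ with probability at most $s2^{-k-1}<1/2$.

The expected number of blocks for which all $S$ seeds fail in this way is at most $J2^{-S}$. Fix seed values for which at most that many blocks fail. Serve those blocks by stations, using Proposition 6, and serve each remaining block by a successful seed. This gives a solution.

*Number of variables.* The total is at most

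$$h+\binom n2+S\,n^{O(k)}+J\cdot O\Big(Sk\log(kd)+\frac{s\log d}{S}\Big)
\le h+n^{O(k)}+O\big(h\,2^{-k/2}k\log(kd)\big).$$

The last term is $O(h\,2^{-k/4}\log d)$. By (8), it is at most $\varepsilon h$ when $C$ is large. Proposition 1 completes the proof. □

### 5.3 Fewer variables than monomials

If we give up the objective function $g$, the contribution of a whole block can be read from the shared variables, and the variables $z_E$ are no longer needed.

**Theorem 8.** *For every $0<\varepsilon\le1$, $f$ has a quadratization with at most*

$$\varepsilon m+n^{O(\log d\cdot\log(\varepsilon^{-1}\log d))}$$

*auxiliary variables.*

*Proof.* Divide $\mathcal M$ into $J=\lceil m/s\rceil$ blocks, and fill the last block with repeated monomials carrying coefficient zero. Write $a_{B,i}$ for the coefficient of the $i$-th entry of $B$. Impose the system of Proposition 6 and (9).

Put $\Lambda=\lceil\log d\rceil+1$, and give each seed $D=8\Lambda(k+1)$ rows. For each seed, introduce all products that contain at most one original variable and at most two entries from each row. There are at most $(n+1)^{2D+1}$ of them, and each can be built from a smaller one by a single multiplication. Define

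$$\Psi_M(u)=\prod_{\tau=1}^D\big(1-u_\tau(M)\big),\qquad \Phi_{B,u}=\sum_{M\in B}c_M(x)\,\Psi_M(u)^2 .$$

Both are represented by affine forms in the product variables. At every solution, $\Phi_{B,u}\ge0$. We may therefore append

$$\sigma_{B,u}\Phi_{B,u}=0\qquad\text{for every block }B\text{ and every seed }u. \tag{11}$$

If $x^M=1$, then $\Psi_M(u)=1$ and $c_M=0$. If $x^M=0$, then $c_M>0$. Hence $\Phi_{B,u}=0$ if and only if $\Psi_M(u)=x^M$ for all $M\in B$.

For $B=(M_1,\dots,M_s)$, let $\psi_{B,o,i}$ be the affine form representing $\Psi_{M_i}(u)$ if $o$ is the seed $u$, and let it be the output $\zeta_i$ if $o$ is a station. The polynomial

$$G=\sum_B\sum_o\sigma_{B,o}\sum_{i=1}^sa_{B,i}\,\psi_{B,o,i}$$

is quadratic. By (9), (11) and Proposition 6, it equals $f(x)$ at every solution.

*Completeness.* Fix $x$ and generate all rows of all seeds independently, as follows. Choose $j$ uniformly in $[\Lambda]$. In each column with $x_i=0$, independently put a 1 with probability $\pi=2^{-j}$. Put zeros elsewhere.

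Suppose that $c=c_M(x)\ge1$. With probability $1/\Lambda$ we have $j=\lceil\log c\rceil+1$, and then $1/4<c\pi\le1/2$. Given this choice of $j$, the event $u_\tau(M)=1$ has probability

$$c\pi(1-\pi)^{c-1}\ge c\pi(1-c\pi)\ge\tfrac18 .$$

It follows that $\Psi_M(u)\ne0$ with probability at most $(1-1/(8\Lambda))^D\le2^{-k-1}$. Thus $\Phi_{B,u}\ne0$ with probability less than $1/2$.

Some values of the $S$ seeds therefore leave at most $J2^{-S}$ blocks without a seed satisfying $\Phi_{B,u}=0$. The stations serve these blocks, and the seeds serve the others. Hence the system is complete, and Proposition 1 gives a quadratization.

*Number of variables.* The total is at most

$$\binom n2+S(n+1)^{2D+1}+J\cdot O\Big(S+\frac{s\log d}{S}\Big)
\le n^{O(k\log d)}+O\big(m\,2^{-k/2}\log d\big).$$

By (8), the last term is at most $\varepsilon m$ when $C$ is large. □

**Corollary 9.** *There are absolute constants $\gamma,\Gamma>0$ such that, if $m\ge n^{\Gamma\log d\,\log\log d}$, then $f$ has a quadratization with at most $2m^{1-\gamma/(\log n\,\log d)}$ auxiliary variables.*

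*Proof.* Let $A\ge1$ be a constant valid in the exponent of Theorem 8. Put $\Gamma=4A$, $\gamma=1/(4A)$ and $\varepsilon=m^{-\gamma/(\log n\log d)}$. The additive term is at most $m^{A\gamma}m^{A/\Gamma}=\sqrt m\le\varepsilon m$. □

## 6 Comparison with schemes and lower bounds

We use the graphs of polynomials over a finite field. Let $q\ge d$ be a prime power, let $\kappa$ be an integer with $2\le\kappa\le d/2$, and fix distinct $t_1,\dots,t_d\in\mathbb F_q$. On the ground set $[d]\times\mathbb F_q$, of size $n=dq$, define

$$\mathcal F=\Big\{\{(i,p(t_i)):i\in[d]\}\ :\ p\in\mathbb F_q[t],\ \deg p<\kappa\Big\}.$$

This family has $q^\kappa$ members of size $d$. Any two of them share at most $\kappa-1$ elements.

### 6.1 Instances on which every scheme is large

**Proposition 10.** *If $\mathcal M=\mathcal F$, then every quadratization scheme has $|\mathcal E|\ge m\big(d/(2\kappa)-1\big)$, and every cover has $h\ge m$.*

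*Proof.* Call a set *large* if it has at least $\kappa$ elements, and *small* otherwise. A large set is contained in at most one monomial.

In the graph of a monomial $M$, the root is large and the leaves are small. For $i\in M$, follow children containing $i$ downwards from the root. This path reaches a small child of a large vertex. If the graph has $t$ large vertices, their small children therefore cover $M$, and $d\le2t\kappa$. The $t-1$ large vertices other than the root belong to $\mathcal E$ and occur in the graph of no other monomial. This proves the first claim.

For the second, one of $l(M),r(M)$ has at least $d/2\ge\kappa$ elements. It belongs to $\mathcal H$ and serves only $M$. □

**Example 1.** Take $\mathcal M=\mathcal F$ with positive coefficients. Table 1 compares the numbers of auxiliary variables for two choices of parameters, as $d$ grows. The first two rows follow from Proposition 10 and from [5].

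In the first column, the last entry is Theorem 5 with the trivial cover. In the second column, $m=q^\kappa\ge n^{\kappa/2}$. Corollary 9 thus applies for large $d$ and gives at most $2m\cdot2^{-\gamma\kappa/(2\log d)}$ variables. Since $q\ge d$ is arbitrary, this column includes families of fixed degree whose size is polynomial in $n$.

| | $q=d$, $\kappa=4$ (so $m=n^2$) | $q\ge d$, $\kappa=\lfloor\sqrt d\rfloor$ |
|---|---|---|
| Every scheme | $\Omega(n^{5/2})$ | $\Omega(m\sqrt d)$ |
| Every termwise quadratization | $\Omega(n^2\log n)$ | $\Omega(m\log d)$ |
| This paper | $O(n^2\log\log n)$ | $m\,2^{-\Omega(\sqrt d/\log d)}$ |

Table 1: Numbers of auxiliary variables for the instances of Example 1.

### 6.2 Optimality of the leading term in Theorem 7

The next result applies the dimension argument of Anthony et al. [2].

**Proposition 11.** *Let $\mathcal M$ consist of all unions of two distinct members of $\mathcal F$. Its monomials have degree at most $2d$, and it has a pairwise cover with $\mathcal H=\mathcal F$ and $h=q^\kappa$. For suitable nonzero rational coefficients, every quadratization of $f$ has at least $h-n-1$ auxiliary variables.*

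*Proof.* A union of two members of $\mathcal F$ contains no third member, because $2(\kappa-1)<d$. The unions are therefore distinct, and the functions $x^M$ span a space $W$ of dimension $\binom h2$.

Suppose that $f$ has a quadratization with $N\le h-2$ variables in total, and let $y(x)$ be a minimizer for each $x$. Then $f$ belongs to the span $U$ of the products of at most two coordinates of the map $x\mapsto(x,y(x))$. We have

$$\dim U\le1+\binom{N+1}2\le1+\binom{h-1}2<\binom h2 .$$

There are finitely many such maps, and each resulting space $U$ meets $W$ in a proper subspace. Choose a rational coefficient vector outside these subspaces and outside the coordinate hyperplanes. Every quadratization of the corresponding function has $N\ge h-1$. □

In particular, no bound of the form $\delta h+n^{O(\log\log d)}$ with a constant $\delta<1$ holds for all covers. To see this, fix a large $d$, take $\kappa=\lfloor d/2\rfloor$, and let $q$ tend to infinity. Then $h=(n/d)^\kappa$ dominates both $n$ and the additive term. With $\kappa\ge4$ we have $h\ge n^2$, so on the same instances Theorem 5 is within a factor $O(\log\log d)$ of the optimum.

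## 7 Conclusion

Up to an additive term depending only on $n$, $d$ and $\varepsilon$, the entire interior of a quadratization scheme can be replaced by $\varepsilon h$ auxiliary variables. With an additive term of only $O(n^2)$, the cost is $O(\log\log d)$ per top factor. Thus the logarithmic cost of a single positive monomial does not add up over a polynomial with many monomials.

We do not know whether $O(h)+n^{O(1)}$ auxiliary variables always suffice with constants independent of $d$, and we have no lower bound matching Corollary 9. It also remains to be seen whether similar savings are possible with small penalty coefficients, and how they would interact with the convexification methods studied in [7].
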